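\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\op}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1 \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
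\newcommand{\Tr}{\mathsf{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Graphon Filtering on Dynamic Graphs\\ and the Price of Causality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graphon signal processing describes the limits of graph filters when each graph stays fixed while the filter runs. This paper treats networks on a fixed node set whose links change in each of $N$ communication rounds. The snapshots need not resemble the graphon, be unbiased, or be random. Suppose only that their deviations from the graphon operator, summed over any time interval, have norm at most $\Delta N$ for a known $\Delta\le1$. We prove that: (i) every frequency response $h$ with modulus of continuity $\omega_h$ is realized by an explicit linear distributed filter with error $O(\omega_h(1/N+\Delta\log(2/\Delta)))$; (ii) for $1/N\le\Delta\le1/16$ this rate, including the logarithm, is optimal over the responses with any given concave modulus, even for nonlinear distributed algorithms that know the whole network in advance; (iii) in the worst case over deterministic networks with real symmetric weights, linear filters with graph-independent coefficients are exactly as accurate as those algorithms, for every continuous $h$. More generally, when the deviation is bounded separately at each time scale, the attainable frequency resolution $\rho$ is the mean of these bounds over all window lengths. It is attained with $O(\rho^{-1}\log^3N)$ scalars per node and round. As a consequence, filter outputs converge along dynamic graphs with bounded aggregate weights that converge in a space--time cut norm, even if every edge is available only once.
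\end{abstract}

\section{Introduction}\label{sec:intro}

A graph filter is computed by repeated exchanges between neighbors. Graphon signal processing (WSP), introduced by Ruiz, Chamon and Ribeiro \cite{wsp}, shows that the outputs of such filters converge along graph sequences that converge to a graphon. Later work weakened the hypotheses and supplied rates \cite{ghandehari,maskey,transf}. The motivation given in \cite{wsp} is to extend graph signal processing (GSP) to graphs that are large and dynamic. In these theorems, however, the graph may change only between two runs of the filter, and every graph must itself be close to the graphon.

Many dynamic networks satisfy neither condition. In a contact network or a scheduled wireless network, few links are active in any round, and the structure appears only after aggregating over time. The usual shift-and-sum filter then fails: if the first snapshot is empty, all of its shifted signals vanish. Nor does the aggregate graph alone decide what can be computed. If link $\{2,3\}$ is active only before link $\{1,2\}$, node $3$ never hears from node $1$. We ask when the graphon filter can be computed on such a network, and how accurately.

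Existing analyses control individual snapshots. Isufi \emph{et al.} study recursive filters under graph variations \cite{arma}. For independent random snapshots they show that the mean output is that of the mean graph, with variance bounds that do not vanish as rounds are added; they note that their derivation needs independence \cite[Remark 1]{isufi}. Gao \emph{et al.} bound the error in terms of the link loss probability \cite{gao}. Outside GSP, inexact Krylov methods bound the error of each product \cite{simoncini}, and randomized quantum signal processing uses independent unbiased samples \cite{qsvt}. Graphon models of temporal networks have been studied for estimation \cite{dufour}. We know of no earlier rate for general frequency responses that assumes only closeness of time averages.

We describe a dynamic graph by its \emph{profile} $\eps(m)$, a bound on the distance from a symmetric nominal operator $T$ of norm at most one to the average of any $m$ consecutive snapshots. The quantity that governs filtering is
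\begin{equation}\label{eq:rho}
\rho=\frac1N\sum_{m=0}^{N-1}\eps(m),\qquad \eps(0)=1 .
\end{equation}
There are three contributions. (i) For every known profile and every continuous $h$, we construct a linear filter that computes $h(T)x$ with error $O(\omega_h(\rho)+\Omega_h(\eps(N)))\|x\|$ (Thm.~\ref{thm:upper}). The second term is the sensitivity of $h$ to a static perturbation. The first is the price of having to use links in the order in which they occur. (ii) For deterministic networks with real symmetric weights, we identify the minimax error exactly, show that linear filters attain it (Thm.~\ref{thm:dual}), and show that both terms are necessary in every concave modulus class (Thm.~\ref{thm:lower}). (iii) For graphons, we obtain the sharp rate in terms of the discrepancy $\Delta$ (Thm.~\ref{thm:graphon}) and extend the convergence theorems of \cite{wsp} to dynamic graphs (Cor.~\ref{cor:conv}).

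The construction draws on several earlier ideas. It regards a time-varying system as one operator on sequences \cite{howland,arma}, and spreads the input over many rounds, as in \cite{belovs}. Its corrections at dyadic time scales resemble nested variance reduction \cite{zhou}, and its damping resembles recursive regularization \cite{allenzhu}. The dyadic functional calculus follows Aleksandrov and Peller \cite{ap}. The duality is a relative of Arveson's distance formula \cite{arveson} and of static lower bounds for matrix functions \cite{montanaro}. Delaying information by changing the graph is a known device in decentralized optimization \cite{kovalev}. The new ingredient is a causal, nearly dissipative operator that combines all time scales without losing a constant factor at each one (Lemma~\ref{lem:shift}).

Sec.~\ref{sec:prelim} sets up the model, Sec.~\ref{sec:filter} builds the filter, and Sec.~\ref{sec:main} contains the theorems. Sec.~\ref{sec:ex} works out three scenarios: \textbf{(D1)} edge streams, \textbf{(D2)} dense graphs that converge only on average, and \textbf{(D3)} random links correlated in time. The lemmas are proved in the appendices. We write $\|\cdot\|$ for Hilbert space norms and $\op{\cdot}$ for operator norms. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Throughout, $N\ge2$.

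\section{Dynamic Graphs and Graphons}\label{sec:prelim}

\subsection{Graphons and filters}

Signals belong to $\cX=\R^n$ or $\cX=L^2([0,1])$. A \emph{nominal shift operator} is a self-adjoint $T$ on $\cX$ with $\op{T}\le1$. The main example comes from a graphon, i.e., a symmetric measurable $W:[0,1]^2\to[0,1]$, through
\[
(T_WX)(v)=\int_0^1W(u,v)X(u)\,du .
\]
To compare graphs with graphons, split $[0,1]$ into $n$ equal intervals. A vector in $\R^n$ is identified with its step function, and a matrix $S$ with the integral operator whose step kernel has values $n[S]_{ij}$. This operator acts on step functions as $S$ does. The cut norm of a kernel is $\|K\|_\square=\sup_{P,Q}|\int_{P\times Q}K|$. For symmetric $K$ with $|K|\le1$,
\begin{equation}\label{eq:cut}
\op{T_K}\le\sqrt{8\|K\|_\square}\,;
\end{equation}
see \cite[Lemma E.6]{janson} and \cite[Prop.~4]{wsp}.

A \emph{frequency response} is a continuous $h:[-1,1]\to\R$, and its filter is $h(T)$. Its scalar and operator moduli of continuity are
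\begin{align*}
\omega_h(s)&=\sup\{|h(\lambda)-h(\lambda')|:|\lambda-\lambda'|\le s\},\\
\Omega_h(s)&=\sup\{\op{h(B)-h(B')}:\op{B-B'}\le s\}.
\end{align*}
Here $B,B'$ are real symmetric matrices of any size and of norm at most one. By finite-dimensional compression and strong limits, $\Omega_h$ also applies to self-adjoint contractions on any real Hilbert space. Both moduli are nondecreasing and subadditive, so
\begin{equation}\label{eq:subadd}
\omega_h(t)\le(1+t/s)\,\omega_h(s),
\end{equation}
and likewise for $\Omega_h$. Clearly $\omega_h\le\Omega_h$. For $0<s\le1$,
\begin{equation}\label{eq:AP}
\Omega_h(s)\lesssim s\int_s^\infty\frac{\omega_h(t)}{t^2}\,dt\lesssim\omega_h\Big(s\log\frac2s\Big).
\end{equation}
The first inequality is due to Aleksandrov and Peller \cite{ap}. The second follows from \eqref{eq:subadd}, since $\omega_h$ is constant on $[2,\infty)$. A \emph{concave modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

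\subsection{Convergent sequences of dynamic graphs}

A \emph{dynamic graph} is a list $S_1,\dots,S_N$ of shift operators on a common node set, called \emph{snapshots}. Unless stated otherwise, they are arbitrary bounded real operators on $\cX$. They may be nonsymmetric, and their norms enter none of our bounds.

\begin{definition}[Discrepancy]\label{def:disc}
A dynamic graph has discrepancy at most $\Delta$ from $T$ if, for all $0\le a<b\le N$,
\[
\op{\frac1N\sum_{a<t\le b}(S_t-T)}\le\Delta .
\]
\end{definition}

The corresponding notion for kernels uses the cut norm.

\begin{definition}[Convergent dynamic graphs]\label{def:conv}
Let the snapshots have symmetric nonnegative step kernels $W_t$ with $\frac1N\sum_tW_t\le1$. Their space--time cut distance to a graphon $W$ is
\[
\max_{0\le a<b\le N}\Big\|\frac1N\sum_{a<t\le b}(W_t-W)\Big\|_\square .
\]
A sequence of such dynamic graphs converges to $W$ if the number of rounds tends to infinity and, after one relabeling of the nodes of each dynamic graph, this distance tends to zero.
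\end{definition}

For snapshots that are constant in time, this is the cut norm convergence used in \cite{wsp}. In general it only asks that the total weight between two node sets during a time interval be approximately correct.

Our main theorem allows a different bound at each time scale, and it allows randomness. In the random case, $S_t$ is measurable for a filtration $\cF_t$ and is essentially bounded. We write $\cX_t$ for the square-integrable $\cF_t$-measurable signals, with the root mean square norm. In the deterministic case $\cX_t=\cX$.

\begin{definition}[Profile and resolution]\label{def:profile}
A profile is a nonincreasing function $\eps:\{0,\dots,N\}\to[0,1]$ such that $\eps(0)=1$ and $m\eps(m)$ is nondecreasing. A dynamic graph has profile $\eps$ around a deterministic $T$ if
\begin{equation}\label{eq:profile}
\Big\|\frac1m\sum_{a<t\le a+m}(S_t-T)v\Big\|\le\eps(m)\|v\|
\end{equation}
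for all $m$ with $\eps(m)<1$, all $0\le a\le N-m$, and all $v\in\cX_a$. The number $\rho$ in \eqref{eq:rho} is the resolution of the profile.
\end{definition}

Windows with $\eps(m)=1$ are unconstrained. We always have $\rho\ge\max\{1/N,\eps(N)\}$. Discrepancy at most $\Delta\in(0,1]$ gives the profile $\eps(m)=\min\{1,\Delta N/m\}$. Comparing the sum in \eqref{eq:rho} with an integral shows that in this case
\begin{equation}\label{eq:rhodisc}
\eps(N)=\Delta,\qquad\rho\le\frac1N+\Delta\Big(1+\log\frac1\Delta\Big).
\end{equation}

\subsection{Causal filters and local algorithms}

In round $t$, nodes can apply $S_t$ to any signals that they already hold. For $\sigma=\{t_1<\dots<t_k\}$ write $S_\sigma=S_{t_k}\cdots S_{t_1}$, with $S_\emptyset=I$.

\begin{definition}[Causal filter]\label{def:causal}
A causal filter is a map
\[
y=\sum_{\sigma\subseteq\{1,\dots,N\}}c_\sigma S_\sigma x
\]
whose real coefficients $c_\sigma$ do not depend on the snapshots, on $T$, or on the number of nodes.
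\end{definition}

If all snapshots coincide, this is an ordinary polynomial graph filter. For lower bounds we allow much more. Node $v_0$ \emph{reaches} node $v_N$ if there are nodes $v_1,\dots,v_{N-1}$ such that, for each $t$, either $v_t=v_{t-1}$ or $[S_t]_{v_tv_{t-1}}\ne0$. Such a list is a time-respecting path \cite{kempe}.

\begin{definition}[Local algorithm]\label{def:local}
A local algorithm assigns to each $(S_1,\dots,S_N,T)$ a map $x\mapsto y$ in which $[y]_v$ depends on $x$ only through its values at the nodes that reach $v$.
\end{definition}

A local algorithm may be nonlinear, use node identities and unlimited messages, and know $T$ and every snapshot in advance. Every causal filter is a local algorithm.

\section{Filtering on Dynamic Graphs}\label{sec:filter}

A long window gives an accurate product with $T$ but returns it late. A short window is fast but inaccurate. We use long windows for the slowly varying part of the state, and short windows only for corrections.

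Fix a profile $\eps$. From here on the spaces $\cX_t$ are complexified; this preserves \eqref{eq:profile}. Let $\cH=\cX_1\oplus\dots\oplus\cX_N$ be the Hilbert space of sequences $u=(u_t)$ with $u_t\in\cX_t$. On $\cH$, set $(\bS u)_t=S_tu_t$ and $(Tu)_t=Tu_t$. Lower triangular scalar $N\times N$ matrices act on $\cH$ through the time index, and they commute with $T$.

\subsection{Hold operators}

Let $J=\lceil\log_2N\rceil$. For $0\le j\le J$, split the rounds into consecutive blocks of length $2^j$, starting with round $1$. The \emph{hold operator} $R_j$ outputs, throughout each block, the mean of its input over the preceding block. It outputs zero on the first block. Thus $R_j$ is a strictly lower triangular contraction, and $R_J=0$. Put
\[
D_j=I-R_j,\qquad Q_j=R_j^2 .
\]
The operator $R_j\bS R_j$ holds a signal for one block, applies the snapshots of that block to it, and averages the results. It is a causal approximation of $TQ_j$.

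On $\ell^2(\Z)$, let $Z$ be the unit delay and $\Pi_j$ the projection onto sequences that are constant on blocks of length $2^j$. Then $R_j$ is the compression of $Z^{2^j}\Pi_j$ to $\{1,\dots,N\}$. Compression to an interval is multiplicative on lower triangular operators, and $\Pi_j\Pi_{j+1}=\Pi_{j+1}\Pi_j=\Pi_{j+1}$. Therefore $Q_{j+1}=Q_jR_{j+1}=R_{j+1}Q_j$, which gives
\begin{multline}\label{eq:tele}
(I-Q_{j+1})^2-(I-Q_j)^2\\
=(I-Q_{j+1})Q_jD_{j+1}+D_{j+1}Q_j(I-Q_j).
\end{multline}

\subsection{The causal shift operator}

Let $j_0$ be the least $j<J$ with $\eps(2^j)<1$, or $j_0=J$ if there is none. Replacing the middle factors $Q_j$ in \eqref{eq:tele} by $R_j\bS R_j$ and summing, we define
\begin{multline}\label{eq:K}
\bK=\sum_{j=j_0}^{J-1}\big[(I-Q_{j+1})R_j\bS R_jD_{j+1}\\
+D_{j+1}R_j\bS R_j(I-Q_j)\big].
\end{multline}
Each use of the network now has a difference operator on both sides. This is what allows its error to be dominated by the damping
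\[
M=10\sum_{j=0}^J\gamma_jD_j,\qquad\gamma_0=1,\quad\gamma_j=\eps(2^{j-1})\ \ (j\ge1).
\]
Signals enter and leave through the unit vector $w_t=\sqrt{2/(N+1)}\,\sin(\pi t/(N+1))$. Define contractions $V:\cX_0\to\cH$ and $U:\cH\to\cX_N$ by
\[
(Vx)_t=w_tx,\qquad Uu=\sum_{t=1}^Nw_tu_t .
\]
They intertwine the copies of $T$, and $UVx=x$.

\begin{definition}[Causal shift operator]\label{def:A}
With $\mu=w^\Tr Mw$, the causal shift operator is $\bA=\bK+i(M-\mu I)$.
\end{definition}

The operator $\bA$ need not be close to $T$ in norm. It is, however, nearly dissipative, and it is close to $T$ at its input and output.

\begin{lemma}[Properties of the causal shift]\label{lem:shift}
Let the dynamic graph have profile $\eps$ around $T$. Put $\eta=1000\rho$ and $\bB=\bA-T$. Then:
\begin{enumerate}
\item[(i)] for all unit $u\in\cH$, $\im\langle\bA u,u\rangle\ge-\eta$ and $|\langle\bA u,u\rangle|\lesssim\log N$;
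\item[(ii)] $\op{\bB V}\le\eta$ and $\op{U\bB}\le\eta$;
\item[(iii)] $U\bB V=E-\theta T$, where $\theta$ is a real number with $|\theta|\le\eta^2$ and $E$ is a real operator with $\op{E}\le1000\,\eps(N)\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:shift}.
\end{proof}

\subsection{Realizing a frequency response}

Let $r$ be the $4$-periodic function equal to $\lambda$ on $[-1,1]$ and to $2-\lambda$ on $[1,3]$. The periodic extension $\tilde h=h\circ r$ has modulus at most $\omega_h$. Let $\hat h_k$ be its Fourier coefficients in the basis $e^{i\pi k\lambda/2}$. Let $v_l$ be the tent function with support $[2^{l-1},2^{l+1}]$ and peak $v_l(2^l)=1$. Define the entire functions
\[
f_l(z)=2\sum_{k\ge1}v_l(k)\hat h_ke^{i\pi kz/2},\quad
f=\hat h_0+\!\!\sum_{l\ge0:\,2^l\eta\le1}\!\!f_l .
\]
On the real line, $g=\re f$ is a de la Vall\'ee Poussin mean of $\tilde h$, or its average if $\eta>1$. The kernel with Fourier coefficients $v_l(k)$ is a combination of at most two modulated Fej\'er kernels. It has $L^1$ norm at most $3/2$ and annihilates trigonometric polynomials of degree at most $2^{l-1}$. Jackson's theorem \cite[Ch.~III]{zygmund} therefore gives, with suprema over $\R$,
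\begin{equation}\label{eq:jackson}
\|f_l\|_\infty\lesssim\omega_h(2^{-l}),\qquad\|g-\tilde h\|_\infty\lesssim\omega_h(\eta).
\end{equation}
By \eqref{eq:subadd}, $\omega_h(2^{-l})\le2\omega_h(\eta)/(2^l\eta)$ whenever $2^l\eta\le1$. Hence
\begin{equation}\label{eq:geo}
\sum_{l:\,2^l\eta\le1}(2^l\eta)^2\|f_l\|_\infty\lesssim\omega_h(\eta).
\end{equation}

\begin{definition}[Dynamic graph filter]\label{def:filter}
The dynamic graph filter with response $h$ and profile $\eps$ maps a real signal $x$ to $y=\re\big(Uf(\bA)Vx\big)$.
\end{definition}

This is a causal filter whose coefficients depend only on $h$, $\eps$ and $N$. Indeed, $\bA=i\kappa I+\bL$, where $\kappa=10\sum_j\gamma_j-\mu$ and $\bL=\bK-10i\sum_j\gamma_jR_j$ is strictly lower triangular. Thus $f(\bA)$ is a polynomial in $\bL$. In any power of $\bL$, two factors $\bS$ are separated by a strictly lower triangular scalar matrix, so the snapshots occur in strictly increasing order of time.

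The filter need not be evaluated through its $2^N$ coefficients. The sequence $u=(zI-\bA)^{-1}Vx$ is given by the forward recursion
\begin{equation}\label{eq:rec}
u_t=\frac{w_tx+(\bL u)_t}{z-i\kappa},
\end{equation}
and a bank of such recursions suffices.

\begin{proposition}[Cost]\label{prop:cost}
On dynamic graphs with profile $\eps$, the output in Def.~\ref{def:filter} is reproduced to within $\omega_h(\rho)\|x\|$ by a causal filter in which each node stores $O(\rho^{-1}\log^3N)$ scalars and broadcasts $O(\rho^{-1}\log^3N)$ scalars per round.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:calc}.
\end{proof}

\section{Dynamic GSP Converges to WSP}\label{sec:main}

We first bound the error of the dynamic graph filter for an arbitrary profile. We then prove lower bounds for local algorithms, and finally specialize both to graphons.

\subsection{The error of the dynamic graph filter}

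\begin{theorem}[Filtering from time averages]\label{thm:upper}
Let a dynamic graph, deterministic or random, have profile $\eps$ around a nominal shift operator $T$. For every continuous $h$ and every real $x\in\cX_0$, the output in Def.~\ref{def:filter} satisfies
\[
\|y-h(T)x\|\lesssim\big[\omega_h(\rho)+\Omega_h(\eps(N))\big]\|x\| .
\]
\end{theorem}

The proof expands $f(\bA)$ around $T$, even though $\bA-T$ is not small. With $G(z)=(zI-T)^{-1}$ and a large circle as contour, write
\[
f'_T[Y]=\frac1{2\pi i}\oint f(z)G(z)YG(z)\,dz .
\]

\begin{lemma}[Second-order expansion]\label{lem:exp}
Let $\eta\le1$. Let $V:\cH_0\to\cH_1$ and $U:\cH_1\to\cH_2$ be contractions that intertwine self-adjoint operators on these Hilbert spaces, all denoted by $T$. Let $\bA=T+\bB$ be a bounded operator on $\cH_1$ with $\im\langle\bA u,u\rangle\ge-\eta\|u\|^2$ and $\op{\bB V},\op{U\bB}\le\eta$. Then
\[
\op{Uf(\bA)V-f(T)UV-f'_T[U\bB V]}\lesssim\omega_h(\eta).
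\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:calc}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
If $\eta>1$, then $y=\hat h_0x$ and \eqref{eq:jackson} suffices. Assume $\eta\le1$. Lemmas~\ref{lem:shift} and \ref{lem:exp} give
\[
\op{Uf(\bA)V-f(T)-f'_T[E]+\theta Tf'(T)}\lesssim\omega_h(\eta).
\]
By Bernstein's inequality and \eqref{eq:geo},
\[
\op{\theta Tf'(T)}\lesssim\eta^2\sum_{l:\,2^l\eta\le1}2^l\|f_l\|_\infty\lesssim\omega_h(\eta).
\]
Taking real parts and using \eqref{eq:jackson}, we obtain
\begin{equation}\label{eq:first}
\|y-h(T)x-\re(f'_T[E]x)\|\lesssim\omega_h(\eta)\|x\| .
\end{equation}

It remains to bound the linear term. Let $s=\op{E}\le\eta$, and assume $s>0$. On $\cX_N\oplus\cX_0$ consider the real self-adjoint operators
\[
\hat T=\begin{pmatrix}T&0\\0&T\end{pmatrix},\qquad
Y=\frac\eta s\begin{pmatrix}0&E\\E^*&0\end{pmatrix}.
\]
We have $\op{Y}=\eta$, and $|r(\lambda)-\lambda|\le2\eta$ on $[-1-\eta,1+\eta]$. Hence $r(\hat T+Y)$ is a self-adjoint contraction within $3\eta$ of $\hat T$. By \eqref{eq:jackson},
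\[
\op{g(\hat T+Y)-g(\hat T)}\le2\|g-\tilde h\|_\infty+\Omega_h(3\eta)\lesssim\Omega_h(\eta).
\]
Apply Lemma~\ref{lem:exp} to $\hat T+Y$ with $U=V=I$, and take real parts. It follows that $\|\re(f'_{\hat T}[Y]v)\|\lesssim\Omega_h(\eta)\|v\|$ for real $v$. The upper right block of $f'_{\hat T}[Y]$ is $(\eta/s)f'_T[E]$. Therefore, by \eqref{eq:subadd},
\[
\|\re(f'_T[E]x)\|\lesssim\frac s\eta\,\Omega_h(\eta)\|x\|\le2\Omega_h(s)\|x\| .
\]
Since $s\le1000\eps(N)$ and $\eta=1000\rho$, the theorem follows from \eqref{eq:first} and subadditivity.
\end{proof}

\subsection{Optimality among local algorithms}

An \emph{$\eps$-instance} is a deterministic list $(S_1,\dots,S_N,T)$ of real symmetric matrices, of any common size, with $\op{T}\le1$ and profile $\eps$. The worst-case error of an algorithm is the supremum of $\|y-h(T)x\|$ over all $\eps$-instances and all $\|x\|\le1$. Let $P_\cA$ denote restriction to a node set $\cA$, and define
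\begin{equation}\label{eq:leak}
\cE(h,\eps)=\sup\op{P_\cB\,h(T)P_\cA}.
\end{equation}
The supremum is over all $\eps$-instances and all $\cA,\cB$ such that no node of $\cA$ reaches a node of $\cB$. It measures how much signal the nominal filter can send where the dynamic graph carries none.

\begin{theorem}[Exact minimax error]\label{thm:dual}
For every profile $\eps$ and every continuous $h$, each local algorithm has worst-case error at least $\cE(h,\eps)$, and some causal filter has worst-case error equal to $\cE(h,\eps)$.
\end{theorem}
\begin{proof}
If $x$ is supported on $\cA$, a local algorithm gives the same output on $\cB$ for $x$ and for $-x$. One of the two errors is at least $\|P_\cB h(T)x\|$. This proves the first claim.

For the second, write $\cE=\cE(h,\eps)$. Let $\cC\subset\R^{2^N}\times\R$ be the set of all points
\[
(a,b)=\big((\langle S_\sigma x,z\rangle)_\sigma,\ \langle h(T)x,z\rangle\big)
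\]
obtained from $\eps$-instances and real vectors with $\|x\|,\|z\|\le1$. The set $\cC$ is symmetric. It is also convex: a direct sum of two $\eps$-instances is an $\eps$-instance, and the vectors can be combined with weights $\sqrt p$ and $\sqrt{1-p}$.

We claim that $(0,b)\in\cC$ implies $|b|\le\cE$. Let $\cK_t$ be the span of the vectors $S_\sigma x$ with $\sigma\subseteq\{1,\dots,t\}$. These subspaces increase with $t$ and satisfy $S_t\cK_{t-1}\subseteq\cK_t$. Moreover $x\in\cK_0$ and $z\perp\cK_N$. Choose an orthonormal basis in which every $\cK_t$ is a coordinate subspace. In this basis we again have an $\eps$-instance. A time-respecting path that starts in the coordinates $\cA$ of $\cK_0$ lies in the coordinates of $\cK_t$ at time $t$. It cannot reach the coordinates $\cB$ of $\cK_N^\perp$. Hence $|b|\le\op{P_\cB h(T)P_\cA}\le\cE$.

Let $\|\cdot\|_\cC$ be the Minkowski seminorm of $\cC$ on its linear span. By the claim, $|b|\le\cE\|(a,b)\|_\cC$ on the subspace where $a=0$. The Hahn--Banach theorem extends the functional $b$ from this subspace to a linear functional $\ell$ on the span with $|\ell|\le\cE\|\cdot\|_\cC$. The functional $b-\ell(a,b)$ vanishes when $a=0$, so it equals $\sum_\sigma c_\sigma a_\sigma$ for some real $c_\sigma$. Thus $|b-\sum_\sigma c_\sigma a_\sigma|\le\cE$ on $\cC$. This says that $\op{h(T)-\sum_\sigma c_\sigma S_\sigma}\le\cE$ on every $\eps$-instance.
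\end{proof}

Over this class, nonlinear processing and advance knowledge of the network do not lower the worst-case error at all. Thm.~\ref{thm:dual} gives no efficient filter, but Thm.~\ref{thm:upper} does. To show that the latter is sharp, we build a network in which two moving barriers hold the signal back while every window average stays close to $T$.

\begin{lemma}[Moving barriers]\label{lem:wall}
Let $\eps$ be a profile and $\omega$ a concave modulus. Let $k(1),\dots,k(N)$ satisfy
\[
0\le k(d)\le\frac{\eps(d-1)}{80d},\qquad0<\sum_dk(d)\le\frac12 .
\]
Then there are symmetric nonnegative matrices $S_1,\dots,S_N,T$ on $400N$ nodes such that:
\begin{enumerate}
\item[(i)] all their entries are at most $2\max_dk(d)$, and $\op{T}\le1$;
\item[(ii)] $\op{\sum_{a<t\le a+m}(S_t-T)}\le m\eps(m)$ for every window;
\item[(iii)] for some $h$ with $\omega_h\le\omega$ and some $\cA,\cB$ such that no node of $\cA$ reaches $\cB$,
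\[
\op{P_\cB h(T)P_\cA}\ge\frac1{16}\,\omega\Big(\frac2{25N}\sum_dd\,k(d)\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:wall}.
\end{proof}

\begin{theorem}[Sharp rate for every profile]\label{thm:lower}
For every profile $\eps$ and every concave modulus $\omega$,
\[
\sup_{h:\,\omega_h\le\omega}\cE(h,\eps)\asymp\omega(\rho)+\sup_{h:\,\omega_h\le\omega}\Omega_h(\eps(N)).
\]
In particular, for $\omega(s)=s^\alpha$ with $0<\alpha<1$, the left side lies between $c\rho^\alpha$ and $C\rho^\alpha/(1-\alpha)$ for absolute constants $c,C>0$.
\end{theorem}
\begin{proof}
The upper bound follows from Thms.~\ref{thm:upper} and \ref{thm:dual}.

Let $B,B'$ be symmetric contractions with $\op{B-B'}\le\eps(N)$. The constant snapshots $S_t=B$ have profile $\eps$ around both $B$ and $B'$. A causal filter gives the same output in the two cases. By Thm.~\ref{thm:dual}, $\cE(h,\eps)\ge\frac12\Omega_h(\eps(N))$ for every $h$.

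Next put $L=N\rho=\sum_{d=1}^N\eps(d-1)$ and
\[
k(d)=\frac{\eps(d-1)}{80\max\{d,L\}} .
\]
Then $0<\sum_dk(d)\le1/80$. Since $\eps\le1$,
\[
80\sum_dd\,k(d)\ge L-\sum_{1\le d<L}\Big(1-\frac dL\Big)\ge\frac L2 .
\]
Lemma~\ref{lem:wall} gives an $h$ with $\omega_h\le\omega$ and $\cE(h,\eps)\ge\omega(\rho/2000)/16\gtrsim\omega(\rho)$. The H\"older case follows from the first inequality in \eqref{eq:AP} and $\eps(N)\le\rho$.
\end{proof}

\subsection{Convergence to graphon filters}

\begin{theorem}[Sharp rate for graphons]\label{thm:graphon}
Let $0<\Delta\le1$.
\begin{enumerate}
\item[(i)] For every continuous $h$ there is a causal filter, depending only on $h$, $N$ and $\Delta$, with the following property. For every graphon $W$ and every dynamic graph with discrepancy at most $\Delta$ from $T_W$,
\[
\|y-h(T_W)x\|\lesssim\omega_h\Big(\frac1N+\Delta\log\frac2\Delta\Big)\|x\| .
\]
\item[(ii)] Let $1/N\le\Delta\le1/16$ and let $\omega$ be a concave modulus. There are a response $h$ with $\omega_h\le\omega$, a graphon $W$, and a dynamic graph with symmetric $[0,1]$-valued kernels and discrepancy at most $\Delta$ from $T_W$, on which every local algorithm satisfies
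\[
\sup_{\|x\|\le1}\|y-h(T_W)x\|\gtrsim\omega\Big(\frac1N+\Delta\log\frac2\Delta\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) combines Thm.~\ref{thm:upper} with \eqref{eq:rhodisc} and \eqref{eq:AP}.

For (ii), take $\eps(m)=\min\{1,\Delta N/m\}$. Put $k(d)=\Delta N/(800d^2)$ for $\sqrt\Delta N\le d\le N$, and $k(d)=0$ otherwise. On this range $\eps(d-1)\ge\Delta N/d$ and $k(d)\le1/(800N)$, so Lemma~\ref{lem:wall} applies. With $n=400N$, all entries of $nS_t$ and $nT$ lie in $[0,1]$. Let $W$ be the step kernel of $T$, so that $h(T_W)$ acts on step functions as $h(T)$. The discrepancy is at most $\Delta$ because $m\eps(m)\le\Delta N$. Finally, $\lceil\sqrt\Delta N\rceil\le2\sqrt\Delta N$ and $\Delta\le1/16$ give
\[
\sum_dd\,k(d)\ge\frac{\Delta N}{800}\log\frac1{2\sqrt\Delta}\ge\frac{\Delta N}{3200}\log\frac1\Delta .
\]
The claim follows from Lemma~\ref{lem:wall}(iii), the first paragraph of the proof of Thm.~\ref{thm:dual}, and $1/N\le\Delta$.
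\end{proof}

Two comparisons explain the rate. One could merge the rounds into $K$ equal blocks and treat the block averages as $K$ perturbed copies of $T_W$, each with error $K\Delta$. The resulting resolution is of order $1/K+K\Delta\ge\sqrt\Delta$. Using all time scales improves this to $\Delta\log(2/\Delta)$ when $\Delta\ge1/N$. On the other side, a central processor could apply an $\alpha$-H\"older response, $\alpha<1$, to the aggregate graph with error of order $\Delta^\alpha$ [cf.~\eqref{eq:AP}]. By Thm.~\ref{thm:graphon}(ii), no local algorithm can match this in the worst case. The logarithm is due to causality alone.

\begin{corollary}[Convergence of filters and Fourier components]\label{cor:conv}
Let dynamic graphs with $N_n$ rounds converge to $W$ [cf.~Def.~\ref{def:conv}], with space--time cut distances bounded by known numbers $\delta_n\in(0,1/8]$, $\delta_n\to0$. Let their signals satisfy $X_n\to X$ in $L^2$, and put $s_n=1/N_n+\sqrt{\delta_n}\log(2/\delta_n)$. For every continuous $h$ there are causal filters, independent of $W$, whose outputs satisfy
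\[
\|Y_n-h(T_W)X\|\lesssim\omega_h(s_n)\|X_n\|+\|h\|_\infty\|X_n-X\|\to0 .
\]
If $\lambda\ne0$ is a given eigenvalue of $T_W$, of any multiplicity, at distance at least $\gamma$ from the rest of the spectrum, then the projection of $X$ onto its eigenspace is computed with error $O(\gamma^{-1}s_n\|X_n\|+\|X_n-X\|)$.
\end{corollary}
\begin{proof}
The window kernels in Def.~\ref{def:conv} take values in $[-1,1]$. By \eqref{eq:cut}, the discrepancy is at most $\sqrt{8\delta_n}$. Apply Thm.~\ref{thm:graphon}(i) to $X_n$ and use $\op{h(T_W)}\le\|h\|_\infty$. For the projection, take $h(t)=\max\{0,1-|t-\lambda|/\gamma\}$.
\end{proof}

\begin{remark}[Scope]
The filters require a known profile or discrepancy bound. Costs count exact scalars, and the absolute constants are large and have not been optimized. The lower bounds in Thms.~\ref{thm:lower} and \ref{thm:graphon} concern classes of responses; an individual smooth response can have smaller error. The logarithm is proved necessary in terms of $\Delta$. We do not claim that it is necessary in terms of the cut distance $\delta_n$.
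\end{remark}

\section{Examples}\label{sec:ex}

We compute the profiles of three network models. Table~\ref{tab} lists the resulting resolutions.

\begin{table}[t]
\centering
\caption{Profiles (truncated at one) and bounds on their resolutions, up to constants.}
\label{tab}
\begin{tabular}{l|cc}\hline
Model&$\eps(m)$&$\rho-1/N$\\\hline
Discrepancy $\Delta$&$\Delta N/m$&$\Delta\log(2/\Delta)$\\
Edge stream (\textbf{D1})&$\sqrt{8\delta}\,N/m$&$\sqrt\delta\log(2/\delta)$\\
Dense snapshots (\textbf{D2})&$\sqrt{8\delta N/m}$&$\sqrt\delta$\\
Correlated links (\textbf{D3})&$\beta\sqrt{\tau/m}$&$\beta\sqrt{\tau/N}$\\\hline
\end{tabular}
\end{table}

\subsection{Edge streams (\textbf{D1})}

Let $G$ be a simple graph on $n$ nodes with step graphon $W_G$. Assign each edge to exactly one round, and let $S_t$ be $N/n$ times the adjacency matrix of round $t$. The aggregate kernel is $W_G\le1$, so Def.~\ref{def:conv} applies to every such schedule. Write $\delta$ for its space--time cut distance to $W$.

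Most schedules have small $\delta$. Suppose that the rounds are chosen independently and uniformly, with $N\le2^n$. For a fixed time interval and two fixed node sets, Hoeffding's inequality bounds the probability of a deviation larger than $2/\sqrt n$ by $2e^{-4n}$. There are at most $16^n$ such choices. Hence
\[
\delta\le\|W_G-W\|_\square+2/\sqrt n
\]
with probability tending to one. Every convergent sequence of simple graphs therefore has schedules on which filters converge although each edge is used once. For $N=n^5$, with probability tending to one, no snapshot has more than one edge.

\subsection{Dense graphs that converge on average (\textbf{D2})}

Suppose that every snapshot kernel is symmetric with values in $[0,1]$. The mean of $W_t-W$ over $m$ rounds is then bounded by one and has cut norm at most $\delta N/m$. By \eqref{eq:cut}, we may take $\eps(m)=\min\{1,\sqrt{8\delta N/m}\}$. Thus $\rho\le1/N+2\sqrt{8\delta}$. For $\alpha$-H\"older responses with $\alpha<1$, the error is of order at most $N^{-\alpha}+\delta^{\alpha/2}$, with no logarithm.

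\subsection{Random links correlated in time (\textbf{D3})}

Suppose that, almost surely, $\op{S_t-T}\le\beta$ and $\op{\mathbb{E}[S_{t+k}-T\mid\cF_t]}\le\beta\phi_k$ for $k\ge1$. Assume that $\tau=1+2\sum_k\phi_k$ is finite. This covers uniformly ergodic Markov chains of graphs, with $T$ their stationary mean. Expand the square in \eqref{eq:profile} and condition each cross term on the earlier of its two rounds. This gives $\eps(m)=\min\{1,\beta\sqrt{\tau/m}\}$, and so $\rho\le1/N+2\beta\sqrt{\tau/N}$. For every continuous response, the mean square error tends to zero as $N\to\infty$, without independence between rounds.

\section{Conclusions}

Graphon filters can be computed on a dynamic graph whose time averages over long windows are close to the graphon, however far the individual snapshots are from it. The attainable frequency resolution is the mean of the profile. An explicit linear filter reaches this resolution, with coefficients that depend on the response, the profile and the number of rounds, but not on the graph or its size. Over each concave modulus class, no local algorithm improves its worst-case error by more than a constant factor. It remains open whether the number of scalars per round can be substantially reduced, and how much is lost when the profile is unknown.

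\begin{thebibliography}{99}

\bibitem{wsp} L. Ruiz, L. F. O. Chamon, and A. Ribeiro, ``Graphon signal processing,'' \emph{IEEE Trans. Signal Process.}, vol. 69, 2021, arXiv:2003.05030.

\bibitem{ghandehari} M. Ghandehari, J. Janssen, and N. Kalyaniwalla, ``A noncommutative approach to the graphon Fourier transform,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 61, 2022.

\bibitem{maskey} S. Maskey, R. Levie, and G. Kutyniok, ``Transferability of graph neural networks: An extended graphon approach,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 63, 2023, arXiv:2109.10096.

\bibitem{transf} L. Ruiz, L. F. O. Chamon, and A. Ribeiro, ``Transferability properties of graph neural networks,'' \emph{IEEE Trans. Signal Process.}, vol. 71, 2023, arXiv:2112.04629.

\bibitem{arma} E. Isufi, A. Loukas, A. Simonetto, and G. Leus, ``Autoregressive moving average graph filtering,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017, arXiv:1602.04436.

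\bibitem{isufi} E. Isufi, A. Loukas, A. Simonetto, and G. Leus, ``Filtering random graph processes over random time-varying graphs,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017, arXiv:1705.00442.

\bibitem{gao} Z. Gao, E. Isufi, and A. Ribeiro, ``Stability of graph convolutional neural networks to stochastic perturbations,'' \emph{Signal Process.}, vol. 188, 2021, arXiv:2106.10526.

\bibitem{simoncini} V. Simoncini and D. B. Szyld, ``Theory of inexact Krylov subspace methods and applications to scientific computing,'' \emph{SIAM J. Sci. Comput.}, vol. 25, 2003.

\bibitem{qsvt} X. Wang, Y. Zhang, S. Hazra, T. Li, C. Shao, and S. Chakraborty, ``Randomized quantum singular value transformation,'' arXiv:2510.06851, 2025.

\bibitem{dufour} C. Dufour and S. C. Olhede, ``Decorated graphons for temporal network estimation,'' arXiv:2607.23145, 2026.

\bibitem{howland} J. S. Howland, ``Stationary scattering theory for time-dependent Hamiltonians,'' \emph{Math. Ann.}, vol. 207, 1974.

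\bibitem{belovs} A. Belovs, S. Jeffery, and D. Yolcu, ``Taming quantum time complexity,'' \emph{Quantum}, vol. 8, 2024.

\bibitem{zhou} D. Zhou, P. Xu, and Q. Gu, ``Stochastic nested variance reduction for nonconvex optimization,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{allenzhu} Z. Allen-Zhu, ``How to make the gradients small stochastically: Even faster convex and nonconvex SGD,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{ap} A. B. Aleksandrov and V. V. Peller, ``Operator H\"older--Zygmund functions,'' \emph{Adv. Math.}, vol. 224, 2010.

\bibitem{arveson} W. Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Funct. Anal.}, vol. 20, 1975.

\bibitem{montanaro} A. Montanaro and C. Shao, ``Quantum and classical query complexities of functions of matrices,'' in \emph{Proc. ACM STOC}, 2024.

\bibitem{kovalev} D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richt\'arik, ``Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks,'' in \emph{Proc. NeurIPS}, 2021.

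\bibitem{janson} S. Janson, \emph{Graphons, Cut Norm and Distance, Couplings and Rearrangements}, NYJM Monographs, vol. 4, 2013, arXiv:1009.2376.

\bibitem{kempe} D. Kempe, J. Kleinberg, and A. Kumar, ``Connectivity and inference problems for temporal networks,'' \emph{J. Comput. Syst. Sci.}, vol. 64, 2002.

\bibitem{zygmund} A. Zygmund, \emph{Trigonometric Series}, 3rd ed. Cambridge Univ. Press, 2002.

\bibitem{nagy} B. Sz.-Nagy and C. Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.

\bibitem{hlp} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. Cambridge Univ. Press, 1952.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

\emph{Decomposition.} Let $E_j=R_j(\bS-T)R_j$ for $j_0\le j<J$. The sequence $E_ju$ vanishes on the first two blocks of length $2^j$. On any later block it is constant. Its value is the mean of $S_t-T$ over the preceding block, applied to the mean of $u$ over the block before that. The latter vector is measurable at the start of the averaging window. By \eqref{eq:profile} and Jensen's inequality,
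\[
\op{E_j}\le\eps(2^j)=\gamma_{j+1}.
\]
Substitute $R_j\bS R_j=TQ_j+E_j$ in \eqref{eq:K}. By \eqref{eq:tele} and $Q_J=0$, the terms containing $T$ sum to $T-(I-Q_{j_0})^2T$. Since $I-Q_j=D_j(I+R_j)=(I+R_j)D_j$, we get
\begin{multline}\label{eq:decomp}
\bK-T=-D_{j_0}(I+R_{j_0})^2TD_{j_0}\\
+\sum_{j=j_0}^{J-1}\big[D_{j+1}C_jD_{j+1}+D_{j+1}C_j'D_j\big].
\end{multline}
Here $C_j=(I+R_{j+1})E_j$ and $C_j'=E_j(I+R_j)$ have norms at most $2\gamma_{j+1}$. Note that $\gamma_j$ is nonincreasing and $\gamma_{j_0}=1$.

\emph{The window.} Extend $w$ by zero to $\Z$. It is the first Dirichlet eigenvector of the path, so
\[
\|w-Zw\|=2\sin\frac{\pi}{2(N+1)}\le\frac\pi N .
\]
Hence $\|w-Z^kw\|\le\pi|k|/N$. Put $d=2^j$. Writing the variance on each block as a sum over pairs gives
\[
\|w-\Pi_jw\|^2\le\frac1d\sum_{k=1}^{d-1}\|w-Z^kw\|^2\le\Big(\frac{\pi d}N\Big)^2 .
\]
The matrices $R_j$ and $R_j^\Tr$ are compressions of $Z^d\Pi_j$ and $Z^{-d}\Pi_j$. Therefore $\|D_jw\|$ and $\|D_j^\Tr w\|$ are at most $a_j:=2\pi2^j/N$. As $UD_ju=\sum_t(D_j^\Tr w)_tu_t$, it follows that
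\begin{equation}\label{eq:aj}
\op{D_jV}\le a_j,\qquad\op{UD_j}\le a_j .
\end{equation}
For $j\ge2$, monotonicity gives $2^j\gamma_j\le4\sum_{2^{j-2}<m\le2^{j-1}}\eps(m)$. Adding the terms $j=0,1$ and using $2^{J-1}<N$, we find
\begin{equation}\label{eq:sum}
\sum_{j=0}^J\gamma_ja_j\le8\pi\rho .
\end{equation}
In particular, $\|Mw\|$, $\|M^\Tr w\|$ and $|\mu|$ are at most $80\pi\rho$.

\emph{Part (i).} Fix a unit vector $u$ and put $q_j=\re\langle D_ju,u\rangle$. Since $R_j$ is a contraction on $\cH$,
\[
\|D_ju\|^2=1-2\re\langle R_ju,u\rangle+\|R_ju\|^2\le2q_j .
\]
The same holds for $\|D_j^*u\|^2$, with the adjoint taken in $\cH$. By \eqref{eq:decomp},
\begin{align*}
|\langle(\bK-T)u,u\rangle|&\le8q_{j_0}+\sum_{j=j_0}^{J-1}\gamma_{j+1}(6q_{j+1}+2q_j)\\
&\le10\sum_{j=0}^J\gamma_jq_j=\re\langle Mu,u\rangle .
\end{align*}
Because $T$ is self-adjoint,
\[
\im\langle\bA u,u\rangle=\im\langle(\bK-T)u,u\rangle+\re\langle Mu,u\rangle-\mu\ge-\eta .
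\]
Also, $\op{M}$ and $|\mu|$ are at most $20(J+1)$, so $|\langle\bA u,u\rangle|\le1+60(J+1)$.

\emph{Part (ii).} Apply \eqref{eq:aj} to one outer factor of each term in \eqref{eq:decomp}, and $\op{D_j}\le2$ to the other. Both $\op{(\bK-T)V}$ and $\op{U(\bK-T)}$ are then at most
\[
8a_{j_0}+8\sum_{j=j_0}^{J-1}\gamma_{j+1}a_{j+1}\le64\pi\rho .
\]
The vectors $(M-\mu I)w$ and $(M^\Tr-\mu I)w$ are the components of $Mw$ and $M^\Tr w$ orthogonal to $w$. Their norms are at most $80\pi\rho$. The total is $144\pi\rho\le\eta$.

\emph{Part (iii).} The choice of $\mu$ gives $U(M-\mu I)V=0$. The first term of \eqref{eq:decomp} contributes $-\theta T$ with
\[
\theta=w^\Tr D_{j_0}(I+R_{j_0})^2D_{j_0}w .
\]
By \eqref{eq:sum} and $\gamma_{j_0}=1$, we have $|\theta|\le4a_{j_0}^2\le4(8\pi\rho)^2\le\eta^2$. The other terms contribute a real operator $E$. Using \eqref{eq:aj} on both sides, and then $2^j\eps(2^j)\le N\eps(N)$,
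\begin{align*}
\op{E}&\le3\sum_{j<J}\gamma_{j+1}a_{j+1}^2=\frac{48\pi^2}{N^2}\sum_{j<J}4^j\eps(2^j)\\
&\le\frac{48\pi^2\eps(N)}N\sum_{j<J}2^j\le96\pi^2\eps(N).
\end{align*}
Finally, $96\pi^2<1000$ and $\eps(N)\le\rho$. \hfill$\square$

\section{Proofs of Lemma~\ref{lem:exp} and Proposition~\ref{prop:cost}}\label{app:calc}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $X$ be a bounded operator with $\im\langle Xu,u\rangle\ge-\nu\|u\|^2$, where $\nu\ge0$. Differentiating $\|e^{isX}u\|^2$ shows that $\op{e^{isX}}\le e^{s\nu}$ for $s\ge0$. Write $f_l(z)=p(e^{i\pi z/2})$ with $\deg p\le2^{l+1}$. Von Neumann's inequality \cite{nagy} states that $\op{p(Y)}\le\max_{|\zeta|\le R}|p(\zeta)|$ whenever $\op{Y}\le R$. By the maximum principle, this maximum is at most $R^{\deg p}\max_{|\zeta|=1}|p(\zeta)|$ for $R\ge1$. Hence
\begin{equation}\label{eq:vn}
\op{f_l(X)}\le e^{\pi2^l\nu}\|f_l\|_\infty .
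\end{equation}

Let $G_\bA(z)=(zI-\bA)^{-1}$. On a large circle, $G_\bA=G+G\bB G+G\bB G_\bA\bB G$. Since $U$ and $V$ intertwine $G$,
\begin{multline}\label{eq:rem}
Uf_l(\bA)V-f_l(T)UV-(f_l)'_T[U\bB V]\\
=\frac1{2\pi i}\oint f_l(z)\,G\,(U\bB)\,G_\bA\,(\bB V)\,G\,dz .
\end{multline}
For $2^l\eta\le1$, put $\zeta=1/(2^l\eta)$ and consider, on $\cH_2\oplus\cH_1\oplus\cH_0$,
\[
X=\begin{pmatrix}T&\zeta U\bB&0\\0&\bA&\zeta\bB V\\0&0&T\end{pmatrix}.
\]
The upper right block of $f_l(X)$ is $\zeta^2$ times the right side of \eqref{eq:rem}. The off-diagonal part of $X$ has norm at most $\zeta\eta=2^{-l}$. Thus \eqref{eq:vn} applies with $\nu=\eta+2^{-l}\le2^{1-l}$, and \eqref{eq:rem} has norm at most $e^{2\pi}(2^l\eta)^2\|f_l\|_\infty$. The constant term of $f$ leaves no remainder. Summing over $l$ with \eqref{eq:geo} proves the lemma.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:cost}]
We may assume $\eta\le1$, as otherwise no communication is needed. By Lemma~\ref{lem:shift}(i), the numerical range of $\bA$ lies in a rectangle $|\re z|\le\Lambda$, $-\eta\le\im z\le\Lambda$, where $\Lambda=O(\log N)$ depends only on $N$. Enlarge this rectangle by $\eta$ on each side. Write $(f-\hat h_0)(\bA)$ as a Cauchy integral over the new boundary, and cut the boundary into $O(\Lambda/\eta)$ segments of length at most $\eta/2$.

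Consider the disc of radius $\eta/2$ about the midpoint of a segment. It is at distance at least $\eta/2$ from the numerical range, so $\op{G_\bA}\le2/\eta$ on it. It also lies in $\im z\ge-3\eta$. By the scalar case of \eqref{eq:vn}, together with \eqref{eq:jackson} and \eqref{eq:subadd}, we have $|f-\hat h_0|\lesssim\omega_h(\eta)/\eta$ there. Gauss quadrature with $q$ nodes has positive weights and is exact in degree $2q-1$. Comparing the integrand with its Taylor polynomial on each segment bounds the total error by
\[
O\big(\Lambda\,\omega_h(\eta)\,\eta^{-2}4^{-q}\big).
\]
Since $\eta\ge1/N$, some $q=O(\log N)$ makes this at most $\omega_h(\rho)$.

The output is now $\hat h_0x$ plus the real part of a combination of $O(\rho^{-1}\log^2N)$ vectors $UG_\bA(z)Vx$. Each is computed by \eqref{eq:rec}, and is causal by the argument following Def.~\ref{def:filter}. One recursion applies $S_t$ to at most $2J$ signals in round $t$. It contains $O(J)$ hold operators, each of which stores a running sum and a held mean.
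\end{proof}

\section{Proof of Lemma~\ref{lem:wall}}\label{app:wall}

\emph{The graphs.} The nodes are the pairs $(u,s)\in\Z_{100N}\times\Z_4$, with $u$ represented in $(-50N,50N]$. For $1\le d\le N$, join $(u,s)$ to $(u+d,s+1)$ by an edge of weight $k(d)$, and call $d$ its length. Let $T$ be the weighted adjacency matrix. Its row sums are $2\sum_dk(d)\le1$, so $\op{T}\le1$.

For $0\le t\le N$, let $\cI_t=\{(u,s):|u|>2N-t\}$. An edge is \emph{blocked} in round $t$ if it joins $\cI_{t-1}$ to the complement of $\cI_t$. Such an edge has an endpoint with $N<|u|\le3N$, so its two positions have the same sign. Put $p_t=t-2N-1$. An edge with negative positions $u<v=u+d$ is blocked exactly when $u<p_t<v$. For positive positions, replace $p_t$ by $-p_t$. In either case the blocked rounds of an edge form an interval of $\ell\le d-1$ rounds.

In $S_t$, give the edge the weight $(1+\chi(t))k(d)$. Here $\chi=-1$ on its blocked rounds, $\chi=1$ on the next $\ell$ rounds (as far as round $N$), and $\chi=0$ otherwise. This proves (i). A time-respecting path that starts in $\cI_0$ lies in $\cI_t$ at time $t$. Hence no node of $\cA=\{|u|>2N\}$ reaches $\cB=\{|u|\le N\}$.

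\emph{Window sums.} For an edge of length $d$, put $\Xi(t)=\sum_{t'\le t}\chi(t')\in[-\ell,0]$. Over a window $(a,b]$ of length $m$, its entry in $\sum_{a<t\le b}(S_t-T)$ has absolute value
\begin{equation}\label{eq:entry}
k(d)|\Xi(b)-\Xi(a)|\le k(d)\min\{m,d-1\}\le\frac{m\eps(m)}{80d}.
\end{equation}
The last step uses monotonicity of $m\eps(m)$ if $d-1\le m$, and monotonicity of $\eps$ otherwise.

The entry vanishes unless $\Xi(t)\ne0$ for some $t\in\{a,b\}$. On the negative side, $\Xi(t)\ne0$ implies $u<p_t<v+d$, and hence
\[
1+|u-p_t|+|v-p_t|\le3d .
\]
The same bound holds on the positive side with $-p_t$. The $4\times4$ block of the window sum at positions $(u,v)$ is a multiple of a permutation matrix. By \eqref{eq:entry}, its norm is at most
\[
\frac{3m\eps(m)}{80}\sum_{p\in\{\pm p_a,\pm p_b\}}\frac1{1+|u-p|+|v-p|}.
\]
Hilbert's inequality \cite[Ch.~IX]{hlp} states that the matrix $(1/(1+j+j'))_{j,j'\ge0}$ has norm at most $\pi$. Folding $\Z$ at $p$ shows that each of the four matrices above has norm at most $2\pi$. The window sum therefore has norm at most $(24\pi/80)\,m\eps(m)\le m\eps(m)$. This proves (ii).

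\emph{The response.} Let $\vartheta=\pi/(50N)$, and define
\[
\psi_0(u,s)=i^s,\qquad\psi_1(u,s)=i^se^{-i\vartheta u}.
\]
Direct computation gives $T\psi_0=0$ and $T\psi_1=\lambda_*\psi_1$, where
\[
\lambda_*=2\sum_dk(d)\sin(\vartheta d)\ge\frac2{25N}\sum_dd\,k(d)>0 .
\]
Put $c=\omega(\lambda_*)/2$. Let $h$ equal $c$ for $\lambda\le0$, equal $-c$ for $\lambda\ge\lambda_*$, and be linear in between. By concavity,
\[
\omega_h(t)\le\omega(\lambda_*)\min\{1,t/\lambda_*\}\le\omega(t).
\]
Take $x=\psi_0-\psi_1$. In the Euclidean norm, $\|x\|^2=800N$, and $h(T)x=c(\psi_0+\psi_1)$.

The complement of $\cA$ has at most $20N$ nodes, and $|x|\le2N\vartheta<0.13$ there. Hence $\|x-P_\cA x\|\le\sqrt N$. The set $\cB$ has at least $8N$ nodes, and $|\psi_0+\psi_1|\ge2-N\vartheta>1.9$ there. Hence $\|P_\cB h(T)x\|\ge5c\sqrt N$. Since $\op{h(T)}\le c$,
\[
\op{P_\cB h(T)P_\cA}\ge\frac{4c\sqrt N}{\sqrt{800N}}\ge\frac c8=\frac{\omega(\lambda_*)}{16}.
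\]
A real matrix has the same norm on real and on complex vectors, so (iii) follows. \hfill$\square$

\end{document}
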